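# A Short Proof of the Approximability Characterization for Dense Weighted MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the result of Fernandez de la Vega and Karpinski on weighted MAX-CUT and MAX-BISECTION. Both problems have polynomial time approximation schemes on every dense family of weight distributions. Both are MAX-SNP-hard on non-dense families which satisfy polynomial growth and denominator conditions and whose distributions can be written down in polynomial time. The first statement follows from one variance computation and the Cauchy–Schwarz inequality. The second follows from a single deterministic reduction, which treats both problems and includes the 0,1 case.

## 1 Introduction

Fernandez de la Vega and Karpinski [FVK97] call a family of weight distributions *dense* when the law of large numbers holds uniformly over it. Their main result has two halves. On a dense family, MAX-CUT and MAX-BISECTION have polynomial time approximation schemes (PTASs). On a non-dense family satisfying some quantitative conditions, both problems are MAX-SNP-hard. These are Theorem 4 and Theorems 6–8 of [FVK97]. All our numbering and comments refer to that technical report.

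For the first half, [FVK97] truncates the weights and then appeals to the methods for dense graphs, so that most of the work is done elsewhere. Several such methods are known:

- Arora, Karger and Karpinski [AKK95] combine sampling with a linear program and randomized rounding.
- Fernandez de la Vega [FV96] and Goldreich, Goldwasser and Ron [GGR98] place blocks of vertices in turn and control the error from round to round.
- Frieze and Kannan [FK99] build a weakly regular partition iteratively, with a subroutine that finds a violating cut.
- Mathieu and Schudy [MS08] give a very simple greedy algorithm, analysed by martingales.
- Bender and Krauthgamer [BK26] obtain the optimal sample size by minimax, symmetrization and contraction arguments.

For the second half, [FVK97] passes through a chain of 0,1 bisection problems. It then assigns weights at random, proves an averaging lemma, and finally goes from bisections to cuts.

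The aim of this paper is to prove both halves directly. For the PTAS, we classify the vertices by their weights to a few fixed vertices. The value of a cut is then almost determined by how many vertices it takes from each class, and we try all possibilities. There is no iteration, no relaxation to be rounded, and no separate argument for bisections. We give up only a good dependence of the running time on the accuracy. For hardness, we arrange the large weights into edge-disjoint copies of the input graph. The small weights can be placed almost arbitrarily, because we never need to know their optimal cut. The only result quoted in the proofs is the MAX-SNP-hardness of unweighted MAX-CUT [PY91].

The ingredients have precedents. Truncation is taken from [FVK97], and the enumeration of class counts from [FK99]. Our Lemma 1 is a form of weak regularity. Regular partitions defined by random vertices appear in Ishigami [Is09] and Tao [Ta09], and Lovász and Szegedy [LS07] relate weak regularity to the square of the adjacency matrix. Our variance computation is the sampling estimate for matrix products of Drineas, Kannan and Mahoney [DKM06], who applied column sampling to weighted MAX-CUT in [DKM08]. Packing copies of a graph along lines is familiar from Ruzsa and Szemerédi [RS78]. Our contribution is the short route from these ideas to the theorem.

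Sections 2 and 3 recall the dense families and characterize them. Section 4 gives the PTAS and Section 5 the reduction. Section 6 concludes.

## 2 Instances and Dense Families

An instance $I$ gives non-negative rational weights $w(e)$, not all zero, to the $N=\binom n2$ pairs of an $n$-element set $V$. As in [FVK97], we identify instances that differ by a scale factor and normalize the mean weight to 1. The total weight is therefore $N$.

For $S\subseteq V$, let $val(I,S)$ be the total weight of the pairs with exactly one end in $S$. MAX-CUT maximizes this value over all $S$, and MAX-BISECTION over the sets with $|S|=\lfloor n/2\rfloor$. We write $Opt(I)$ for the optimum of the problem under consideration. A random bisection separates each pair with probability at least $1/2$, so for both problems

$$N/2\le Opt(I)\le N. \tag{1}$$

The *empirical distribution function* (d.f.) of $I$ is the d.f. of the weight of a uniformly random pair. For a family $\mathcal F$ of d.f.'s, $I_{\mathcal F}$ is the set of instances whose empirical d.f. belongs to $\mathcal F$. A d.f. is *representable* if it has finite support and its values and probabilities are rational. All our d.f.'s are supported in $\mathbb R^+$ and have mean 1, and $X_F$ denotes a random variable with d.f. $F$.

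**Definition 1** ([FVK97]) *The family $\mathcal F$ is dense if for each $\epsilon\in(0,1]$ there is a positive integer $n_\epsilon$ such that, for all $F\in\mathcal F$ and all $k\ge n_\epsilon$, independent copies $X_1,\dots,X_k$ of $X_F$ satisfy*

$$\Pr\left[\left|\frac{X_1+\dots+X_k}{k}-1\right|\le\epsilon\right]\ge1-\epsilon .$$

## 3 Characterizing the Dense Families

Density amounts to uniform integrability. The PTAS uses only inequality (2) below.

**Theorem 1** *If $\mathcal F$ is dense, then*

$$E(X_F-n_\epsilon)^+\le2\epsilon\qquad\text{for all }F\in\mathcal F,\ \epsilon\in(0,1]. \tag{2}$$

*Conversely, if $\sup_{F\in\mathcal F}E(X_F-q)^+\to0$ as $q\to\infty$, then $\mathcal F$ is dense.*

PROOF Put $q=n_\epsilon$. With probability at least $1-\epsilon$,

$$\sum_{i=1}^q\min(X_i,q)\ \ge\ \min\Big(\sum_{i=1}^qX_i,\ q\Big)\ \ge\ (1-\epsilon)q .$$

Taking expectations gives $E\min(X_F,q)\ge(1-\epsilon)^2\ge1-2\epsilon$. Since $X_F=\min(X_F,q)+(X_F-q)^+$, this proves (2).

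For the converse, the same decomposition gives, for all $q$ and $k$,

$$E\left|\frac{X_1+\dots+X_k}{k}-1\right|\le\frac q{\sqrt k}+2E(X_F-q)^+ .$$

Choose $q$ and then $k$ large, and apply Markov's inequality. □

Put $s_F(t)=E[X_F\,\mathbf 1_{\{X_F\ge t\}}]$. We have $E(X_F-t)^+\le s_F(t)\le2E(X_F-t/2)^+$. Hence $\mathcal F$ is dense exactly when $s_F(t)\to0$ uniformly over $\mathcal F$. This is condition (ii) in Theorem 1 of [FVK97].

REMARK. Condition (i) of that theorem, the uniform convergence of $t(1-F(t))$ to 0, does not imply density. Let $F_j$ give probability $2^{-l}/j$ to the value $2^l$ for $1\le l\le j$, and the remaining probability to 0. The quantity $t(1-F_j(t))$ is at most $2/j$ and vanishes for $t\ge2^j$, so (i) holds. But $\Pr[X_{F_j}\ne0]<1/j$, so the family is not dense. Throughout, "dense" refers to Definition 1.

## 4 A PTAS on Dense Families

**Theorem 2** *If $\mathcal F$ is dense, then MAX-CUT and MAX-BISECTION have deterministic PTASs on $I_{\mathcal F}$.*

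We need one lemma. Regard a system of weights as a symmetric matrix $A$ with zero diagonal. A sequence of vertices $s_1,\dots,s_k$, which we call *landmarks*, partitions $V$ into *classes*: $u$ and $v$ are in the same class if $A_{s_ju}=A_{s_jv}$ for every $j$. The *profile* of a set $S$ is the list of the sizes of its intersections with the classes.

**Lemma 1 (Landmark Lemma)** *Let the entries of $A$ lie in $[0,q]$, and let $k\ge1$. There are $k$ landmarks such that any two sets $S,S'$ with the same profile satisfy*

$$|val(A,S)-val(A,S')|\le qn^2k^{-1/4}.$$

PROOF Draw the landmarks independently and uniformly from $V$, and put

$$B_{uv}=\frac1n\sum_{s\in V}A_{su}A_{sv}-\frac1k\sum_{j=1}^kA_{s_ju}A_{s_jv}.$$

Each $B_{uv}$ has mean 0 and variance at most $q^4/k$, so $E|B_{uv}|\le q^2/\sqrt k$. Fix landmarks for which $\sum_{u,v}|B_{uv}|\le q^2n^2/\sqrt k$.

Let $x,y$ be the indicator vectors of $S,S'$, and put $z=x-y$. Row $s_j$ of $A$ is constant on each class, and $z$ sums to zero on each class. Thus $(Az)_{s_j}=0$ for all $j$, and

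$$\frac1n\|Az\|_2^2=z^TBz\le\frac{q^2n^2}{\sqrt k}.$$

Since $val(A,S)=(\mathbf 1-x)^TAx$ and $A$ is symmetric, the Cauchy–Schwarz inequality gives

$$|val(A,S)-val(A,S')|=|(\mathbf 1-x-y)^TAz|\le\sqrt n\,\|Az\|_2\le qn^2k^{-1/4}.\qquad\square$$

**Proof of Theorem 2**

Fix a rational $\epsilon\in(0,1]$, and put $q=n_\epsilon$ and $k=\lceil(q/\epsilon)^4\rceil$. The algorithm is as follows.

- Cap each weight at $q$ and round it down to a multiple of $\epsilon$. Call the resulting matrix $A$.
- For every sequence of $k$ landmarks and every profile, list one set with that profile.
- Output the best feasible set in the list.

The entries of $A$ take at most $1+q/\epsilon$ values, so there are at most $c=\lfloor1+q/\epsilon\rfloor^k$ classes. The list has at most $n^k(n+1)^c$ members, and the running time is polynomial.

By (2), capping removes total weight at most $2\epsilon N$. Rounding removes at most $\epsilon N$. Let $S$ be an optimal solution for $I$. For the landmarks of Lemma 1, the list contains a set $S'$ with the same profile as $S$. It is feasible because $|S'|=|S|$. Using $n^2\le4N$ and (1), we get

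$$val(I,S')\ge val(A,S')\ge val(A,S)-\epsilon n^2\ge Opt(I)-7\epsilon N\ge(1-14\epsilon)\,Opt(I).\qquad\square$$

REMARK. The same argument gives a randomized scheme with ratio $1-O(\epsilon)$ that uses $O_\epsilon(n^2)$ operations. By Markov's inequality, a single random sequence of landmarks satisfies Lemma 1, with twice the error, with probability at least $3/4$. Try only the profiles whose entries are multiples of $\lceil\epsilon n/(qc)\rceil$. Their number is bounded independently of $n$. For bisections, fill the smaller candidates arbitrarily up to size $\lfloor n/2\rfloor$. Rounding down the optimal profile and refilling makes at most $2\epsilon n/q$ vertex moves, and each move changes $val(A,\cdot)$ by at most $qn$.

## 5 Hardness on Non-Dense Families

By Section 3, $\mathcal F$ is non-dense exactly when there is an $\eta>0$ such that every $t$ admits an $F\in\mathcal F$ with $s_F(t)\ge\eta$. This alone is not enough for hardness, as shown in [FVK97]. The witnesses $F$ must also fit on graphs of polynomial size.

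**Theorem 3** *Let $\mathcal F=(F_i)_{i\ge1}$ be a family of representable d.f.'s, and let $D_i$ be the least common denominator of the probabilities of $F_i$. Suppose there are constants $\eta,h>0$, a polynomial $p$ and positive numbers $t_i\to\infty$ such that, for all $i$,*

$$s_{F_i}(t_i)\ge\eta,\qquad D_i\le p(t_i),\qquad t_{i+1}\le t_i^h. \tag{3}$$

*Suppose that the family is given effectively: for an integer $T$, the first $F_i$ with $t_i\ge T$ can be written down in time polynomial in $T$. Then MAX-CUT and MAX-BISECTION are MAX-SNP-hard on $I_{\mathcal F}$.*

Since $s_F(t)\ge t(1-F(t))$, conditions (3) follow from the hypotheses of Theorems 7 and 8 of [FVK97]. They are strictly weaker: the family in the remark of Section 3 satisfies (3) with $t_j=2^{j/2}$ and $\eta=1/2$. The next statement contains Theorem 6 of [FVK97].

**Corollary 1** *Let $d_i\to0$ be positive rational densities, given effectively, with $d_{i+1}\ge d_i^h$ for a constant $h>0$ and with denominators bounded by a polynomial in $1/d_i$. Then MAX-CUT and MAX-BISECTION are MAX-SNP-hard on the unweighted graphs whose density is one of the $d_i$.*

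PROOF After normalization the weights are $0$ and $1/d_i$. Apply Theorem 3 with $t_i=1/d_i$ and $\eta=1$. □

REMARK. Effectiveness is tacit in [FVK97], whose reductions also have to write down instances with d.f. $F_i$. Some such assumption is necessary unless $\mathcal P=\mathcal{NP}$. To see this, choose $a_i\in\{2i,2i+1\}$ by independent coin flips and put $d_i=1/a_i$. The numerical conditions of Corollary 1 hold. Almost surely, $\{a_i\}$ has no infinite recursively enumerable subset. A computable reduction then produces only finitely many of the densities, and Theorem 2 gives a PTAS on its image.

We reduce from MAX-CUT on unweighted simple graphs, which is MAX-SNP-hard under L-reductions [PY91]. Recall that an L-reduction maps, in polynomial time, an input $G$ to an instance $I$, and any solution of $I$ back to a solution of $G$. The optimum of $I$ must be at most a constant times that of $G$. The absolute error in $G$ must be at most a constant times the absolute error in $I$.

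### 5.1 The Construction

Let $G$ have vertices $1,\dots,r$ and $m\ge1$ edges. We may take $\eta$ rational, and $\eta\le1$ by (3). Put

$$T=\lceil(48r^2m/\eta)^2\rceil ,$$

and take the first $i$ with $t_i\ge T$. Then $t_i\le\max(t_1,T^h)$, so $n=2mD_i$ is polynomial in $r$. As $N=mD_i(n-1)$, there is a multiset of $N$ weights with d.f. $F_i$, and all its multiplicities are divisible by $m$. We shall place these weights on the pairs of an $n$-element set $V$.

Call a weight *heavy* if it is at least $T$, and *light* otherwise. There are at most $N/T$ heavy weights, and their sum is at least $\eta N$. Divide them into packets of $m$ equal weights, and let $z_1,\dots,z_M$ be the values of the packets. Then

$$1\le M\le n^2/T,\qquad Z:=z_1+\dots+z_M\ge\eta N/m. \tag{4}$$

Put $b=\lceil\sqrt M\rceil\le2n/\sqrt T$, and consider the grid

$$U=\{1,\dots,r\}\times\{0,\dots,(r+1)b-1\}.$$

It has $|U|\le4r^2n/\sqrt T\le\eta n/(12m)$ points. We may therefore regard $U$ as a subset of $V$, and by (4),

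$$|U|(n-1)\le Z/6. \tag{5}$$

**Heavy weights.** Choose $M$ distinct pairs $(\alpha_l,\beta_l)\in\{0,\dots,b-1\}^2$. Draw a copy of $G$ on the $l$-th line by the map

$$\phi_l(v)=(v,\ \alpha_l+\beta_lv)\in U,$$

and give its $m$ edges the weight $z_l$. Two distinct lines have at most one common point, so the copies are edge-disjoint.

**Light weights.** Put these on the remaining pairs, giving the smallest ones to the pairs that meet $U$. The light weights have mean at most 1, since the heavy ones exceed the overall mean. By (5), the light weight on the pairs meeting $U$ is thus at most $Z/6$.

This defines, in polynomial time, an instance $I$ whose empirical d.f. is exactly $F_i$.

### 5.2 Proof of Theorem 3

Let $S$ be a feasible solution for $I$. Let $R$ be the best of the $M$ cuts $\phi_l^{-1}(S)$ of $G$, and put $\Delta=Opt(G)-val(G,R)$, where $Opt(G)$ is the maximum cut value of $G$. We claim that, for both problems,

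$$Opt(I)\ge val(I,S)+Z\Delta-Z/2. \tag{6}$$

Let $R^*$ be a maximum cut of $G$. Define $S'$ to agree with $S$ outside $U$, and to contain a grid point $(v,y)$ exactly when $v\in R^*$. The heavy edges contribute at most $Z\,val(G,R)$ to the value of $S$, and exactly $Z\,Opt(G)$ to that of $S'$. The contribution of the light edges changes only on pairs meeting $U$. Hence

$$val(I,S')\ge val(I,S)+Z\Delta-Z/6 ,$$

which proves (6) for MAX-CUT.

For MAX-BISECTION, the larger side of the cut $S'$ has $n/2+j$ vertices with $0\le j\le|U|$. The weighted degrees of $I$ sum to $n(n-1)$, so their average on that side is at most $2(n-1)$. Move the $j$ vertices of least weighted degree on that side to the other side. This gives a bisection and, by (5), loses at most $2j(n-1)\le Z/3$. So (6) holds in this case too.

Now $\Delta$ is a non-negative integer. If $\Delta\ge1$, then $\Delta-1/2\ge\Delta/2$, and (6) yields

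$$Opt(G)-val(G,R)\le2\,\frac{Opt(I)-val(I,S)}{Z}.$$

If $\Delta=0$, this inequality is trivial. Finally, (1), (4) and $Opt(G)\ge m/2$ give

$$\frac{Opt(I)}Z\le\frac m\eta\le\frac2\eta\,Opt(G).$$

With the weights of $I$ measured in units of $Z$, these are the two inequalities of an L-reduction. In particular, a solution of relative error $\epsilon$ for $I$ gives a cut of relative error at most $4\epsilon/\eta$ for $G$. □

## 6 Summary and Conclusions

Both halves of the characterization depend on the share $s_F(t)$ of the total weight that lies on weights of size at least $t$. If this share tends to 0 uniformly, the weights can be capped, and a bounded number of landmarks nearly determines the value of every cut. If it stays above $\eta$, with witnesses that are of polynomial size and given effectively, the heavy weights can carry an arbitrary graph on a small set of vertices.

We have kept the growth and denominator conditions of [FVK97]. The question raised there, whether the growth condition can be dropped, is not settled by our argument.
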